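\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand\cX{{\mathcal X}}
\newcommand\cC{{\mathcal C}}
\newcommand\EE{{\mathbb E}}
\newcommand\one{{\mathbf 1}}
\newcommand\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[The order of discrepancies in the Hamming space]{The order of $L_p$-discrepancies, $2\le p<\infty$, for codes of fixed rate in the Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ball discrepancies of $N$-point subsets of $\{0,1\}^n$, where $n$ is large and the rate $n^{-1}\log_2N$ stays away from $0$ and $1$. For $2\le p<\infty$ and arbitrary weights on the radii, we determine the smallest $L_p$-discrepancy up to a constant factor. For these $p$, this replaces the exponent in a bound of Barg and Skriganov by the best possible one. The main step concerns a single radius $t\ne(n-1)/2$: for every such subset, the variance of the number of points in a random ball of radius $t$ is at least a constant multiple of $N2^{-n}\binom{n-1}t$. For $p=\infty$ our upper and lower bounds differ by a factor $O(\sqrt n)$, provided this quantity is at least $n$ for one of the radii considered. For $0<p<2$ we prove an upper bound only.
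\end{abstract}
\maketitle

\section{Introduction}
\subsection{Basic definitions.}
We identify $\cX_n=\{0,1\}^n$ with $\mathbb F_2^n$ and write $|x|$ for the Hamming weight. The ball $B(y,t)=\{x:|x+y|\le t\}$ has $v(t)=\sum_{i\le t}\binom ni$ points. With $h$ denoting the binary entropy, $v(t)\le 2^{nh(t/n)}$ for $t\le n/2$.

A code $Z\subset\cX_n$ of size $N\ge1$ has density $\rho=N2^{-n}$. For $0\le t\le n-1$ and $0<p<\infty$ put
\[
D(Z,y,t)=|B(y,t)\cap Z|-\rho\, v(t),\qquad
\Delta_p(Z,t)=\Big(2^{-n}\sum_{y\in\cX_n}|D(Z,y,t)|^p\Big)^{1/p}.
\]
Thus $\Delta_2(Z,t)^2$ is the variance of the number of codewords in a ball with a uniformly random center. Given nonnegative weights $G=(g_0,\dots,g_{n-1})$ with sum $1$, or a nonempty set of radii $I\subseteq\{0,\dots,n-1\}$, we follow \cite{BS} and define
\[
D_p(G,Z)=\Big(\sum_{t}g_t\,\Delta_p(Z,t)^p\Big)^{1/p},\qquad
D_\infty(I,Z)=\max_{t\in I}\max_{y\in\cX_n}|D(Z,y,t)|.
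\]
Their minima over all codes of size $N$ are denoted by $D_p(G,n,N)$ and $D_\infty(I,n,N)$. Our results are expressed through the numbers
\begin{equation}\label{eq:sigma}
\sigma_t=\begin{cases}\Big(N2^{-n}\dbinom{n-1}{t}\Big)^{1/2}&\text{if }2t\ne n-1,\\[.1in]
N/2-\lfloor N/2\rfloor&\text{if }2t=n-1.\end{cases}
\end{equation}

Three known facts will be used repeatedly.

(i) The complement of $B(y,t)$ is $B(y+1^n,n-1-t)$, so $D(Z,y,t)=-D(Z,y+1^n,n-1-t)$. Since also $\sigma_t=\sigma_{n-1-t}$, only the radii $t\le (n-1)/2$ need attention.

(ii) If $2t=n-1$, the balls are hemispheres and $\rho v(t)=N/2$. Hence $|D(Z,y,t)|\ge\sigma_t$ for all $y$. Equality holds for all $y$ if $Z$ consists of antipodal pairs $\{z,z+1^n\}$ and at most one further point \cite[Thm.~3.1]{BS}.

(iii) Let $\widehat f(u)=\sum_xf(x)(-1)^{u\cdot x}$, and define the Krawtchouk polynomials by
\begin{equation}\label{eq:gen}
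\sum\nolimits_jK_j^{(n)}(k)z^j=(1-z)^k(1+z)^{n-k}.
\end{equation}
Their standard properties can be found in \cite[Ch.~5]{MS}. The indicator of the sphere $\{|x|=j\}$ has transform $K_j^{(n)}(|u|)$, and
\begin{equation}\label{eq:orth}
\sum_k\binom nkK_i^{(n)}(k)K_j^{(n)}(k)=2^n\binom nj\delta_{ij}.
\end{equation}
By \eqref{eq:gen}, the transform of $\one_{B(0,t)}$ at a vector of weight $k\ge1$ is $\Lambda_t(k):=K_t^{(n-1)}(k-1)$. Parseval's identity gives, as in \cite{Barg},
\begin{equation}\label{eq:parseval}
\Delta_2(Z,t)^2=\rho^2\sum_{k=1}^nA_k^\bot\Lambda_t(k)^2,\qquad A_k^\bot=N^{-2}\sum_{|u|=k}\widehat{\one_Z}(u)^2 .
\end{equation}
The numbers $A_k^\bot$ form the dual distance distribution of $Z$. For a linear code, $A_k^\bot$ counts the vectors of weight $k$ in the dual code.

\subsection{Earlier results.}
Barg \cite{Barg} treated the case of $p=2$ and the uniform weights $G_1=(1/n,\dots,1/n)$. He showed that binary perfect codes are minimizers, and that for $N\le 2^{n-1}$
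\begin{equation}\label{eq:barg}
n^{-3/4}N^{1/2}\lesssim D_2(G_1,n,N)\lesssim n^{-1/4}N^{1/2}.
\end{equation}
The statement on perfect codes was recently extended to all alphabets, with a description of the cases of equality, by Zabokritskiy \cite{Zab}.

General weights and exponents were introduced by Barg and Skriganov \cite{BS}, who proved that $D_p(G,n,N)\lesssim N^{1/2}$ and $D_\infty(I,n,N)\lesssim (nN)^{1/2}$. Their main theorem \cite[Thm.~2.3]{BS} assumes that $N=2^{\alpha n}$ is a power of $2$ and that $g_t=0$ for $t>\beta n$, where $0<\alpha<1$ and $0<\beta<1/2$. It uses jittered sampling to show that, for $0<p<\infty$,
\begin{equation}\label{eq:BS}
D_p(G,n,N)\lesssim N^{(1-\kappa)/2},\qquad \kappa=\frac{1-h(\min\{1+\beta-\alpha,1/2\})}{\alpha}.
\end{equation}
For $p=\infty$ they obtain the same bound with an extra factor $\sqrt n$.

Balls of one radius $\beta n$ have since been studied in terms of the relative error $D(Z,y,t)/(\rho v(t))$. Pathegama and Barg \cite{PB} identified $1-h(\beta)$ as the threshold rate at which this error can tend to zero in $L_p$, $1<p<\infty$. Doron et al.\ \cite{Doron} proved that for a random linear code of rate $1-h(\beta)+\eta$ it is, with high probability, $2^{-\Omega(\eta n)}$ for all balls at once. We know of no earlier lower bound of the right order for a single radius above the threshold. The difficulty is visible in \eqref{eq:parseval}: the polynomial $\Lambda_t$ oscillates and may vanish at integers. The analogous problem on spheres and projective spaces is studied in \cite{BMS,BGGM}.

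In this paper we show that, for large $n$ and rates bounded away from $0$ and $1$,
\[
D_p(G,n,N)^p\asymp\sum\nolimits_t g_t\,(\sigma_t^2+\sigma_t^p)\qquad\text{for all $G$ and $2\le p<\infty$}
\]
(Theorem~\ref{thm:main}). In particular, when $\alpha+h(\beta)>1$, the exponent $\kappa$ in \eqref{eq:BS} can be raised to $(1-h(\beta))/\alpha$, and for $2\le p\le\infty$ it cannot be raised further. Section~\ref{sec:bounds} contains these results and the proofs of the upper bounds, which combine standard probabilistic tools. The principal contribution is the lower bound for each individual radius, proved in Section~\ref{sec:single}.

\section{Bounds on \texorpdfstring{$D_p(G,n,N)$}{Dp(G,n,N)}}\label{sec:bounds}
Throughout this section $0<\alpha_0\le\alpha_1<1$ are fixed, $n\ge n_0(\alpha_0,\alpha_1)$, and $N$ is any integer with
\begin{equation}\label{eq:rate}
2^{\alpha_0n}\le N\le 2^{\alpha_1n}.
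\end{equation}
Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\alpha_0,\alpha_1$ and $p$.

\subsection{The case \texorpdfstring{$0<p<\infty$}{of finite p}}
Our codes will be unions of randomly chosen cosets of a small linear code. The cosets must be distinct, so we need the following form of two classical inequalities.

\begin{lemma}[Rosenthal and Bernstein inequalities]\label{lem:sample}
Let $X$ be the sum of $q$ terms drawn at random, without replacement, from a finite list of real numbers. Suppose that the list has mean $0$ and mean square at most $V/q$, and that its entries are at most $b$ in absolute value. Then for $2\le p<\infty$ and $s>0$
\[
\EE|X|^p\le C_p\,(V^{p/2}+b^{p-2}V),\qquad \Pr(|X|>s)\le2\exp\Big(-\frac{s^2}{2V+2bs/3}\Big).
\]
\end{lemma}
For sampling with replacement see \cite{Ros} and \cite[Ch.~2]{BLM}. By \cite[Thm.~4]{Hoef}, passing to sampling without replacement does not increase the expectation of a continuous convex function of $X$. This applies to $|X|^p$ and to the exponential moments from which the tail bound is derived.

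The small code is supplied by the next lemma. Part (b) is the argument of Zyablov and Pinsker \cite{ZP}. The use of a large dual distance to control the weights in a typical coset, as in part (a), appears in \cite{Bazzi}.

\begin{lemma}\label{lem:code}
There is a linear code $\cC\subset\cX_n$ of size $N_0\le 2^{1+\alpha_0n/4}$ that contains $1^n$ and satisfies

{\rm(a)} $\Delta_2(\cC,t)^2\lesssim N_02^{-n}\binom{n-1}t$ for all $t$;

{\rm(b)} $|B(y,t)\cap\cC|\lesssim1$ for all $y$, whenever $v(t)\le2^{(1-\alpha_0/3)n}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\alpha_0n/4\rfloor$ and let $\cC_0$ be the row space of a uniformly random binary $m\times n$ matrix. The events $u\in\cC_0^\bot$, $u\ne0$, are pairwise independent and have probability $2^{-m}$. So the number $Y_k$ of vectors of weight $k\ge1$ in $\cC_0^\bot$ has mean $e_k=2^{-m}\binom nk$ and variance at most $e_k$. Since $Y_k$ is an integer, the inequalities of Markov and Chebyshev give
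\[
\Pr(Y_k>17e_k)\le\min\{e_k,\,1/(256e_k)\}.
\]
In the range $k\le n/3$ the numbers $e_k$ at least double at each step. Separating the terms with $e_k\le1/16$ from the others, we see that the probabilities in this range sum to at most $1/4$. The same is true for $k\ge2n/3$, and $e_k\ge2^{n/2}$ for the remaining $k$. Hence, with probability at least $1/2-o(1)$,
\begin{equation}\label{eq:spectrum}
Y_k\le17\cdot2^{-m}\binom nk\qquad\text{for all }k\ge1 .
\end{equation}

Next, let $l=\lceil24/\alpha_0\rceil$ and let $t$ be the largest radius allowed in (b). A ball with more than $2^{l-1}$ words of $\cC_0$ contains the images of $l$ linearly independent vectors of $\mathbb F_2^m$. The images of any $l$ fixed independent vectors are independent and uniform. So the probability that such a ball of radius $t$ exists is at most $2^n2^{ml}2^{-\alpha_0nl/3}\le2^{-n}$.

Fix $\cC_0$ for which \eqref{eq:spectrum} holds and no such ball exists, and put $\cC=\cC_0\cup(\cC_0+1^n)$. Then $N_0\le2^{m+1}$ and (b) holds. Choose $\delta_0\in(0,1/2)$ with $h(\delta_0)<\alpha_0/4$. By \eqref{eq:spectrum}, $Y_k=0$ for $1\le k\le\delta_0n$. For larger $k$ we have $\binom nk\le\delta_0^{-1}\binom{n-1}{k-1}$. Since $\cC^\bot\subseteq\cC_0^\bot$, relations \eqref{eq:parseval} and \eqref{eq:orth} yield
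\[
\Delta_2(\cC,t)^2\le\frac{17N_0^2}{\delta_02^{m}4^{n}}\sum_{k=1}^n\binom{n-1}{k-1}\Lambda_t(k)^2\le\frac{17}{\delta_0}\,N_02^{-n}\binom{n-1}t.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge n_0(\alpha_0,\alpha_1)$ and let $N$ satisfy \eqref{eq:rate}. Then for every vector of weights $G$
\begin{align}
D_p(G,n,N)&\asymp\Big(\sum_{t=0}^{n-1}g_t\,(\sigma_t^2+\sigma_t^p)\Big)^{1/p}&&\text{if }2\le p<\infty,\label{eq:main}\\
D_p(G,n,N)&\lesssim\Big(\sum_{t=0}^{n-1}g_t\,\sigma_t^p\Big)^{1/p}&&\text{if }0<p<2.\label{eq:small}
\end{align}
The implied constants depend only on $\alpha_0,\alpha_1$ and $p$.
\end{theorem}

{\em Remark 2.1.} For $N$ independent uniform points and $t<(n-1)/2$, the local discrepancy has variance of order $\rho v(t)$. If $t\le\beta n$ with $\beta<1/2$ fixed, this is of order $\sigma_t^2$. For such radii the content of \eqref{eq:main} is therefore that no construction beats plain random choice by more than a constant factor. For $t=n/2-O(\sqrt n)$ the ratio $\rho v(t)/\sigma_t^2$ is of order $\sqrt n$, and the cosets serve to remove this factor.

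\begin{proof}
{\em The lower bound.} Let $p\ge2$ and $|Z|=N$. Theorem~\ref{thm:single} below gives $\Delta_2(Z,t)\gtrsim\sigma_t$, so $\Delta_p(Z,t)^p\gtrsim\sigma_t^p$. Let $Y,Y'$ be the numbers of codewords in two independent random balls of radius $t$. Their difference is an integer, so
\[
2\Delta_2(Z,t)^2=\EE|Y-Y'|^2\le\EE|Y-Y'|^p\le2^p\Delta_p(Z,t)^p .
\]
Thus $\Delta_p(Z,t)^p\gtrsim\sigma_t^2+\sigma_t^p$, and it remains to sum with the weights $g_t$.

{\em The upper bounds.} Take $\cC$ from Lemma~\ref{lem:code} and write $N=qN_0+N_1$ with $0\le N_1<N_0$. Fix a set $\cC'\subset\cC$ of size $N_1$ made of antipodal pairs and at most one further point. Choose $(x_1,\dots,x_{q+1})$ uniformly among the tuples whose entries lie in distinct cosets of $\cC$. This is possible because $(q+1)N_0\le 2N\le2^n$. The code
\begin{equation}\label{eq:Z}
Z=(\cC+x_1)\cup\dots\cup(\cC+x_q)\cup(\cC'+x_{q+1})
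\end{equation}
has exactly $N$ points. By fact (ii), $|D(Z,y,t)|=\sigma_t$ if $2t=n-1$.

Now fix $y$ and $t<(n-1)/2$. Then $v(t)\le2n\binom{n-1}t$. Let $b=\max_x|B(x,t)\cap\cC|$. If Lemma~\ref{lem:code}(b) applies, then $b\lesssim1$. Otherwise $\sigma_t^2\ge2^{2\alpha_0n/3}/(2n)\ge nN_0^2\ge nb^2$. In both cases
\begin{equation}\label{eq:b}
b\lesssim1+n^{-1/2}\sigma_t .
\end{equation}
Write
\begin{equation}\label{eq:split}
D(Z,y,t)=X+X',\qquad X=\sum_{i=1}^qD(\cC,y+x_i,t),\quad X'=D(\cC',y+x_{q+1},t).
\end{equation}
The value $D(\cC,y+x,t)$ depends only on the coset of $x$, has mean zero, and is at most $b$ in absolute value. So Lemma~\ref{lem:sample} applies to $X$, and by Lemma~\ref{lem:code}(a) we may take $V\asymp\sigma_t^2$. Further, $|X'|\le b$. Since $x_{q+1}$ is uniform in $\cX_n$ and $2nN_0^2\le N$,
\[
\EE X'^2\le b\,N_0\,2^{-n}v(t)\le2nN_0^2\,2^{-n}\binom{n-1}t\le\sigma_t^2 .
\]
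Together with \eqref{eq:b}, this gives for $p\ge2$
\[
\EE|D(Z,y,t)|^p\lesssim\sigma_t^p+b^{p-2}\sigma_t^2\lesssim\sigma_t^2+\sigma_t^p .
\]
For $p<2$, Jensen's inequality and the case $p=2$ give $\EE|D(Z,y,t)|^p\lesssim\sigma_t^p$. By fact (i) these estimates hold for all $t$. Averaging over $y$ and $t$ bounds $\EE D_p(G,Z)^p$, and some realization of $Z$ does not exceed the mean.
\end{proof}

In the setting of \eqref{eq:BS} the theorem takes the following form.

\begin{corollary}\label{cor:beta}
Fix $0<\alpha<1$, $0<\beta<1/2$ and $0<p<\infty$. Let $n$ be large, let $2^{\alpha n-1}\le N\le2^{\alpha n}$, and suppose that $g_t=0$ for $t>\beta n$. If $\alpha+h(\beta)\le1$, then $D_p(G,n,N)\lesssim1$. If $\alpha+h(\beta)>1$, then
\begin{equation}\label{eq:kstar}
D_p(G,n,N)\lesssim n^{-1/4}N^{(1-\kappa^*)/2},\qquad\kappa^*=\frac{1-h(\beta)}\alpha,
\end{equation}
and the reverse inequality holds when $p\ge2$ and $g_{\lfloor\beta n\rfloor}=1$. The constants depend on $\alpha,\beta,p$.
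\end{corollary}

\begin{proof}
The numbers $\sigma_t$ increase for $t\le\beta n$, and by Stirling's formula
\begin{equation}\label{eq:stirling}
\sigma_{\lfloor\beta n\rfloor}^2\asymp n^{-1/2}2^{(\alpha+h(\beta)-1)n}\asymp n^{-1/2}N^{1-\kappa^*}.
\end{equation}
Substitute this into Theorem~\ref{thm:main}.
\end{proof}

{\em Remark 2.2.} We always have $\kappa<\min\{\kappa^*,1\}$. So the corollary improves \eqref{eq:BS} by an exponential factor for every pair $\alpha,\beta$, including the range $\alpha\le\frac12+\beta$ where $\kappa=0$. For the uniform weights, \eqref{eq:main} gives $D_p(G_1,n,N)\asymp n^{-1/4-1/(2p)}N^{1/2}$ under \eqref{eq:rate} for $2\le p<\infty$; compare \eqref{eq:barg}.

\subsection{The case \texorpdfstring{$p=\infty$}{of infinite p}}
The same random code can be used for the maximal discrepancy.

\begin{theorem}\label{thm:infty}
Let $n\ge n_0(\alpha_0,\alpha_1)$ and let $N$ satisfy \eqref{eq:rate}. For a nonempty set of radii $I$ put $\sigma_I=\max_{t\in I}\sigma_t$. Then
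\begin{equation}\label{eq:infty}
\sigma_I\lesssim D_\infty(I,n,N)\lesssim n^{1/2}\sigma_I+n .
\end{equation}
In particular:

{\rm(i)} If $I=\{0,\dots,n-1\}$, then $n^{-1/4}N^{1/2}\lesssim D_\infty(I,n,N)\lesssim n^{1/4}N^{1/2}$.

{\rm(ii)} Let $\alpha,\beta,n,N$ be as in Corollary~\ref{cor:beta}, with $\alpha+h(\beta)>1$, and let $\max I=\lfloor\beta n\rfloor$. Then, with constants depending on $\alpha$ and $\beta$,
\[
n^{-1/4}N^{(1-\kappa^*)/2}\lesssim D_\infty(I,n,N)\lesssim n^{1/4}N^{(1-\kappa^*)/2}.
\]
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:infty} follows from Theorem~\ref{thm:single}. For the upper bound take the code \eqref{eq:Z}. By facts (i) and (ii) it is enough to treat $t<(n-1)/2$. In the notation of \eqref{eq:split}, Lemma~\ref{lem:sample} gives
\[
\Pr\big(|X|>2\sqrt{nV}+2nb\big)\le2e^{-n}.
\]
There are at most $n2^n$ pairs $(y,t)$, so some realization of $Z$ avoids all these events. For it, \eqref{eq:b} and $|X'|\le b$ give $|D(Z,y,t)|\lesssim n^{1/2}\sigma_t+n$ for all $y$ and $t$. Finally, (i) follows from $\max_t\sigma_t^2\asymp n^{-1/2}N$, and (ii) from \eqref{eq:stirling}.
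\end{proof}

{\em Remark 2.3.} By part (ii), at a fixed rate $1-h(\beta)+\eta<1$ with $\eta>0$, the smallest relative error that any code achieves on all balls of radius $\lfloor\beta n\rfloor$ is $2^{-\eta n/2+O(\log n)}$. We leave open whether the factor $n^{1/2}$ in \eqref{eq:infty} is necessary, and whether \eqref{eq:small} is sharp for radii with large $\sigma_t$.

\section{Discrepancy for balls of a single radius}\label{sec:single}
This section does not depend on the previous one, and it needs no lower bound on $N$.

\begin{theorem}\label{thm:single}
For every $\alpha_1\in(0,1)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every code $Z\subset\cX_n$ of size $1\le N\le2^{\alpha_1n}$ satisfies
\[
\Delta_2(Z,t)\ge c\,\sigma_t\qquad\text{for all }0\le t\le n-1 .
\]
\end{theorem}

{\em Remark 3.1.} Some restriction on the size is necessary. The Hamming code of length $n=2^m-1$ has the single nonzero dual weight $(n+1)/2$, and by \eqref{eq:gen} $\Lambda_t((n+1)/2)=0$ for odd $t$. So this code, of density $1/(n+1)$, has zero discrepancy at every odd radius $t<n$.

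\medskip
The proof has two independent parts. We first show that $\Lambda_t(k)$ is unusually small only for a small proportion of the integers $k$. We then show that the dual distance distribution cannot be concentrated on so few weights. In both parts the scale of comparison is
\[
S_t(k)=\sum_{j=0}^t\binom nj^{-1}K_j^{(n)}(k)^2 .
\]

\subsection{Krawtchouk polynomials at integer points}
For a length $M\ge1$ put
\[
\phi_j(i)=\binom Mj^{-1/2}K_j^{(M)}(i),\qquad \ell_j=\sqrt{j(M+1-j)},
\]
with $\phi_{-1}=0$. The matrix with entries $\big(2^{-M}\binom Mi\big)^{1/2}\phi_j(i)$, $0\le i,j\le M$, is symmetric and orthogonal. Moreover, $\phi_j(M-i)=(-1)^j\phi_j(i)$ and
\begin{equation}\label{eq:rec}
(M-2i)\phi_j(i)=\ell_{j+1}\phi_{j+1}(i)+\ell_j\phi_{j-1}(i),\qquad 0\le j<M.
\end{equation}
The following consequence of the recurrence is well known.

\begin{lemma}\label{lem:mono}
If $t\le M/2$ and $M-2i\ge2\ell_t$, then $1=\phi_0(i)\le\phi_1(i)\le\dots\le\phi_t(i)$.
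\end{lemma}
\begin{proof}
The numbers $\ell_0,\dots,\ell_t$ increase. If $j<t$ and $0\le\phi_{j-1}(i)\le\phi_j(i)$, then \eqref{eq:rec} gives $\ell_{j+1}\phi_{j+1}(i)\ge(2\ell_t-\ell_j)\phi_j(i)\ge\ell_{j+1}\phi_j(i)$.
\end{proof}

\begin{proposition}\label{prop:K}
For every $\eps>0$ there are $\eta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $0\le t<(n-1)/2$, then there is a set $E\subset\{0,\dots,n\}$ with $0\in E$ and $|E|\le\eps n$ such that
\[
\Lambda_t(k)^2\ge\frac\eta n\binom{n-1}tS_t(k)\qquad\text{for all }k\in\{0,\dots,n\}\setminus E .
\]
\end{proposition}

\begin{proof}
It suffices to obtain $|E|\le4\eps n$ for small $\eps$. Put $M=n-1$ and $\lambda=M-2t\ge1$. In this proof all implied constants depend only on $\eps$, and $M$ is large.

{\bf Step 1.} {\em Reduction to the oscillatory region.} Let $i=k-1$. By \eqref{eq:gen}, $K_j^{(n)}(k)=K_j^{(M)}(i)-K_{j-1}^{(M)}(i)$. Since $\binom nj=\binom Mj+\binom M{j-1}$, the Cauchy--Schwarz inequality gives $S_t(k)\le2\sum_{j\le t}\phi_j(i)^2$. Also $\Lambda_t(k)^2=\binom Mt\phi_t(i)^2$. So it is enough to prove that
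\begin{equation}\label{eq:goal}
\phi_t(i)^2\gtrsim\frac1M\sum_{j=0}^t\phi_j(i)^2
\end{equation}
for all but $3\eps M+3$ indices $i\in\{0,\dots,M\}$.

If $|M-2i|\ge2\ell_t$, then \eqref{eq:goal} follows from Lemma~\ref{lem:mono} and the symmetry $i\mapsto M-i$. If $t<\eps^2M$, then $\ell_t\le\eps M$, at most $2\eps M+1$ indices remain, and we are done. Assume therefore that $t\ge\eps^2M$. Then $2\ell_t\ge\sqrt2\,\eps M$, so the interval of integers
\[
J=\{i:|M-2i|\le2\ell_t-\eps M\}
\]
has $|J|\asymp M$. We discard the at most $\eps M+2$ indices with $2\ell_t-\eps M<|M-2i|<2\ell_t$.

Put $u_i=\big(2^{-M}\binom Mi\big)^{1/2}\phi_t(i)$. Orthogonality gives $\sum_iu_i^2=1$ and $\sum_{j=0}^M\phi_j(i)^2=2^M/\binom Mi$. Hence it remains to show that $u_i^2\gtrsim1/M$ for all but $2\eps M+1$ indices $i\in J$.

{\bf Step 2.} {\em A normalized recurrence.} We have $4\ell_t^2=(M+1)^2-(\lambda+1)^2$, and $(M-2i)^2\le4\ell_t^2-\eps^2M^2$ for $i\in J$. Therefore
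\[
4i(M-i)=M^2-(M-2i)^2\ge\lambda^2+\eps^2M^2/2,\qquad i\in J.
\]
In particular $i\asymp M-i\asymp M$ on $J$, and we can define $\theta_i\in(0,\pi/2)$ by
\begin{equation}\label{eq:theta}
\cos\theta_i=\frac{\lambda}{2\sqrt{i(M-i)}};\qquad\text{then }\ \sin^2\theta_i\ge\eps^2/2 .
\end{equation}
By the symmetry of the matrix above and \eqref{eq:rec}, $\lambda u_i=\ell_{i+1}u_{i+1}+\ell_iu_{i-1}$. Set
\[
a_i=\frac{\Gamma(\frac{i+1}2)\,\Gamma(\frac{M-i+1}2)}{2\,\Gamma(\frac i2+1)\,\Gamma(\frac{M-i}2+1)},\qquad f_i=\frac{u_i}{\sqrt{a_i}},\qquad q_i=\lambda a_i .
\]
The identity $\Gamma(x+1)=x\Gamma(x)$ gives $a_{i-1}a_i=\ell_i^{-2}$, so the recurrence becomes
\begin{equation}\label{eq:f}
f_{i+1}+f_{i-1}=q_if_i .
\end{equation}
By Stirling's formula, $a_i=(i(M-i))^{-1/2}(1+O(1/M))\asymp1/M$ on $J$ and at the two adjacent indices. Consequently, for $i\in J$,
\begin{equation}\label{eq:q}
q_i\asymp\lambda/M,\qquad q_i=2\cos\theta_i+O(1/M),\qquad q_i-q_{i-1}=O(1/M).
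\end{equation}

{\bf Step 3.} {\em The amplitude.} We claim that there are $c_0,C_0>0$, depending only on $\eps$, such that
\begin{equation}\label{eq:amp}
c_0\le\max\{|f_i|,|f_{i+1}|\}\le C_0,\qquad i\in J .
\end{equation}
As is usual for such estimates (cf.\ \cite{Kra}), we use a quadratic form in consecutive values,
\[
W_i=f_i^2+f_{i+1}^2-q_if_if_{i+1}.
\]
By \eqref{eq:theta} and \eqref{eq:q}, $W_i\asymp f_i^2+f_{i+1}^2$ on $J$. If $i-1,i\in J$, then \eqref{eq:f} gives
\[
W_i-W_{i-1}=(q_{i-1}-q_i)f_{i-1}f_i=O(W_{i-1}/M).
\]
So all $W_i$, $i\in J$, are within a constant factor of each other. Since $\sum_{i\in J}W_i\lesssim M\sum_iu_i^2=M$, they are $O(1)$.

For the lower bound take $i_0=\lfloor(M-1)/2\rfloor\in J$. If $M$ is odd, the generating function \eqref{eq:gen} at $i_0$ is $(1-z^2)^{i_0}(1+z)$. If $M$ is even, it is $(1-z^2)^{i_0}(1+z)^2$ at $i_0$ and $(1-z^2)^{i_0+1}$ at $i_0+1$; we use the former for odd $t$ and the latter for even $t$. In every case
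\[
\max_{i\in\{i_0,i_0+1\}}K_t^{(M)}(i)^2\ge\binom{i_0}{\lfloor t/2\rfloor}^2\asymp M^{-1/2}\binom Mt ,
\]
by Stirling's formula and $\eps^2M\le t\le M/2$. At these two indices $2^{-M}\binom Mi\asymp M^{-1/2}$. Hence $u_{i_0}^2+u_{i_0+1}^2\gtrsim1/M$, so $W_{i_0}\gtrsim1$, and \eqref{eq:amp} follows.

Let $0<\xi<c_0/2$ and call $i\in J$ {\em small} if $|f_i|\le\xi$. If $i$ is small, then $|f_{i+1}|\ge c_0$. If it is not, then $u_i^2\gtrsim\xi^2/M$. It remains to choose $\xi=\xi(\eps)$ so that at most $2\eps M+1$ indices are small. The constants in the next two steps do not depend on $\xi$.

{\bf Step 4.} {\em Radii close to $M/2$.} Cut $J$ into $O(\lambda)$ blocks of consecutive integers, each of diameter at most $c_1M/\lambda$, where $c_1=c_1(\eps)$ is small. (Here we use $\lambda\ge1$.) Suppose that a block contains small indices, and let $i$ be the first of them. Put $F_j=(-1)^jf_{i+2j}$ and $F_j'=(-1)^jf_{i+2j+1}$, for as long as the subscripts of $f$ stay in the block. By \eqref{eq:f},
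\[
F_{j+1}-F_j=-q_{i+2j+1}F_j',\qquad F'_{j+1}-F'_j=q_{i+2j+2}F_{j+1}.
\]
By \eqref{eq:q} and \eqref{eq:amp}, the steps of $F'$ are $O(\lambda/M)$. For $c_1$ small enough we thus have $|F_j'-F_0'|\le c_0/2$ throughout the block. As $|F_0'|\ge c_0$, all $F_j'$ have the same sign, and $|F_j'|\ge c_0/2>\xi$. It follows that $F_j$ is monotone, with steps of size $\gtrsim\lambda/M$. So the block contains at most $1+O(\xi M/\lambda)$ small indices.

In total there are at most $C_1(\lambda+\xi M)$ small indices, where $C_1=C_1(\eps)$. Put $\lambda_0=\eps/C_1$ and require $\xi\le\lambda_0$. This settles the case $\lambda\le\lambda_0M$.

{\bf Step 5.} {\em The remaining radii.} Let $\lambda>\lambda_0M$. At most $\eps M+1$ small indices $i$ are not followed by another small index $i+j$ with $1\le j\le\lceil1/\eps\rceil$. Consider a small index $i$ for which such a $j$ exists. Between $i$ and $i+j$ the coefficient in \eqref{eq:f} equals $2\cos\theta_i+O(1/M)$. Comparing with the recurrence with constant coefficient $2\cos\theta_i$ over these $O(1)$ steps, we get
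\[
f_{i+j}\sin\theta_i=f_{i+1}\sin j\theta_i-f_i\sin(j-1)\theta_i+O(1/M).
\]
Hence $|\sin j\theta_i|=O(\xi)$ once $M\ge1/\xi$. So $\cos^2\theta_i$ lies within $O(\xi)$ of one of the $O(1)$ numbers $\cos^2(\pi a/j)$, where $1\le j\le\lceil1/\eps\rceil$ and $0\le a\le j$. By \eqref{eq:theta},
\[
\cos^2\theta_i=\frac{(\lambda/M)^2}{1-z},\qquad z=(1-2i/M)^2,
\]
and the derivative of the right-hand side in $z$ is at least $\lambda_0^2$. Therefore $z$ is confined to $O(1)$ intervals of length $O(\xi)$, which leaves $O(\sqrt\xi\,M+1)$ possible values of $i$. For a sufficiently small $\xi=\xi(\eps)$ and large $M$ this is at most $\eps M$.
\end{proof}

\subsection{The dual distance distribution outside a small set of weights}
Fix $\alpha_1\in(0,1)$ and choose $\nu\in(0,1/2)$ with $h(\nu)<1-\alpha_1$. Let $Z$ be a code of size $1\le N\le2^{\alpha_1n}$, and let $r$ be the largest integer with $\rho v(r)\le1/2$. For large $n$ we have $\nu n\le r<n/2$. For $E\subset\{0,\dots,n\}$ put
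\[
\Sigma(E)=\rho\sum_{k\notin E}A_k^\bot S_r(k).
\]

\begin{proposition}\label{prop:dual}
There are $\eps,c>0$ and $n_0$, depending only on $\alpha_1$, such that $\Sigma(E)\ge cn$ whenever $n\ge n_0$ and $|E|\le\eps n$.
\end{proposition}

{\em Remark 3.2.} Delsarte \cite{Del} proved that the covering radius of a code is at most the number of $k\ge1$ with $A_k^\bot\ne0$. The covering radius of $Z$ exceeds $r$, so his theorem gives $\Sigma(E)>0$ for $|E|\le r$. The proposition is a quantitative form of this statement. At the end of the proof we discard off-diagonal terms by positivity, as in the linear programming method and in \cite[Ch.~5]{Mon}. Our kernels have to vanish on $E$ on the Fourier side, and they are only approximately positive. The first lemma below constructs them, and the second controls the pairs of codewords on which they may be negative.

\medskip
We write $K_j=K_j^{(n)}$, $x_k=1-2k/n$ and $\mu_k=2^{-n}\binom nk$. Norms and convolutions on $\cX_n$ refer to the counting measure. For a real function $P$ on $\{0,\dots,n\}$, let $\check P$ be the radial function on $\cX_n$ with transform $P(|u|)$. By Parseval's identity,
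\begin{equation}\label{eq:conv}
\|P\|^2:=\sum_k\mu_kP(k)^2=\|\check P\|_2^2,\qquad
\|\check P*\one_Z\|_2^2=N\rho\sum_{k=0}^nA_k^\bot P(k)^2 .
\end{equation}
A polynomial $P$ of degree at most $l\le n$ is a combination of $K_0,\dots,K_l$, so $\check P$ is supported in $B(0,l)$.

\begin{lemma}\label{lem:space}
There are $\delta,\zeta>0$, depending only on $\nu$, such that for large $n$ the following holds. There is a linear space $U$ of polynomials of degree at most $\nu n$, with $\dim U\ge\zeta n$, such that every $P\in U$ with $\|P\|=1$ satisfies
\begin{equation}\label{eq:almost}
(\check P*\check P)(x)\ge-e^{-2\delta n}\nu^{2|x|}\qquad\text{for all }x\in\cX_n .
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=\nu^8/(8e^4)$. Choose $\zeta\in(0,\gamma/8]$ and $\omega>0$ so small that
\[
(2e/\zeta)^{2\zeta}\le e^{\gamma^2/8},\qquad2\sqrt\omega\le\gamma/8,\qquad\omega\,(1+2\ln(1/\nu))\le\gamma^2/10,
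\]
and let $\delta=\omega/3$. With $m=\lceil\gamma n\rceil$ and $d=\lfloor\zeta n\rfloor$, define
\[
U=\{P(k)=(1+x_k)^mQ(k):\ \deg Q\le d\}.
\]
This space has dimension $d+1$, and its elements have degree at most $2\gamma n\le\nu n$. Let $P\in U$ have norm $1$, and put $\psi=\check P$ and $w=|x|$.

{\em The case $w>\omega n$.} Let $H$ be the set of vectors with at least $w/2$ ones in the support of $x$. For each $y$, either $y$ or $x+y$ belongs to $H$. By the Cauchy--Schwarz inequality, $|(\psi*\psi)(x)|\le2\|\psi\one_H\|_2$. Among the vectors of any given weight $i\le2\gamma n$, the proportion that lies in $H$ is at most $2^w(i/n)^{w/2}\le(8\gamma)^{w/2}$. Since $\psi$ is radial and supported in $B(0,2\gamma n)$,
\[
|(\psi*\psi)(x)|\le2(8\gamma)^{w/4}=2e^{-w}\nu^{2w}\le e^{-2\delta n}\nu^{2w}.
\]

{\em The case $w\le\omega n$.} We first show that
\begin{equation}\label{eq:tail}
\sum_{k:\,x_k\le\gamma/8}\mu_kP(k)^2\le e^{-\gamma^2n/10}.
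\end{equation}
Choose $d+1$ consecutive integers $k$ with $\gamma/2\le x_k\le\gamma$, and let $Q_*$ be the maximum of $|Q|$ on them. We have $\mu_k\ge2^{n(h(k/n)-1)}/(n+1)\ge e^{-nx_k^2}/(n+1)$, and at the chosen points $\ln(1+x_k)\ge3x_k/4$. So at these points
\[
(n+1)\,\mu_k(1+x_k)^{2m}\ge e^{nx_k(3\gamma/2-x_k)}\ge e^{\gamma^2n/2}.
\]
As $\|P\|=1$, it follows that $Q_*^2\le(n+1)e^{-\gamma^2n/2}$. Lagrange interpolation at the same points gives, for all $0\le k\le n$,
\[
|Q(k)|\le Q_*\sum_{i=0}^d\frac{n^d}{i!\,(d-i)!}=Q_*\frac{(2n)^d}{d!}\le Q_*(2e/\zeta)^{\zeta n}\le Q_*e^{\gamma^2n/16}.
\]
If $x_k\le\gamma/8$, then $(1+x_k)^{2m}\le2e^{\gamma^2n/4}$. Hence the sum in \eqref{eq:tail} is at most $2(n+1)e^{-\gamma^2n/8}$, which proves \eqref{eq:tail} for large $n$.

By Fourier inversion and the relation $\binom nwK_k(w)=\binom nkK_w(k)$,
\[
(\psi*\psi)(x)=\sum_k\mu_kP(k)^2\,K_w(k)\Big/\binom nw .
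\]
If $x_k>\gamma/8$, then $n-2k\ge2\sqrt{wn}$, and $K_w(k)>0$ by Lemma~\ref{lem:mono} with $M=n$. For the other $k$ we use $|K_w(k)|\le\binom nw$ and \eqref{eq:tail}. This gives
\[
(\psi*\psi)(x)\ge-e^{-\gamma^2n/10}\ge-e^{-\omega n}\nu^{2\omega n}\ge-e^{-2\delta n}\nu^{2w}.\qedhere
\]
\end{proof}

With $\delta$ as in Lemma~\ref{lem:space}, call a codeword $z\in Z$ {\em crowded} if
\begin{equation}\label{eq:crowd}
|B(z,w)\cap Z|>e^{\delta n}\nu^{-2w}\qquad\text{for some }w\in\{0,\dots,n\}.
\end{equation}
Let $Z''$ be the set of crowded codewords and let $Z'=Z\setminus Z''$.

\begin{lemma}\label{lem:crowd}
There is $\eps_1>0$, depending only on $\nu$, such that for large $n$ the following holds. If $\Sigma(E)\le n$ for some $E$ with $|E|\le\eps_1n$, then $|Z''|\le N/2$.
\end{lemma}

\begin{proof}
We use the inequality
\begin{equation}\label{eq:growth}
v(i+1)\le\frac{n+1}{i+1}\,v(i),\qquad 0\le i\le n,
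\end{equation}
which follows from $\binom n{i+1}=\frac{n-i}{i+1}\binom ni$. It implies that $v(r+w)\le\nu^{-w}v(r)$ for all $w\ge0$.

{\bf Step 1.} {\em The crowded codewords cover little.} For each $z\in Z''$ fix a ball as in \eqref{eq:crowd}. As in Vitali's covering lemma, go through these balls in order of nonincreasing radius, and keep each one that is disjoint from those already kept. We obtain disjoint balls $B(z_i,w_i)$ with $Z''\subset\bigcup_iB(z_i,2w_i)$. By disjointness and \eqref{eq:crowd}, $\sum_i\nu^{-2w_i}\le e^{-\delta n}N$. The set $Y=\bigcup_iB(z_i,r+2w_i)$ contains $B(z,r)$ for every $z\in Z''$, and
\begin{equation}\label{eq:Y}
|Y|\le v(r)\sum\nolimits_i\nu^{-2w_i}\le e^{-\delta n}Nv(r)\le e^{-\delta n}2^n .
\end{equation}
Define the linear functional $\Phi(P)=\sum_{y\in Y}(\check P*\one_Z)(y)$.

{\bf Step 2.} {\em A probability kernel.} Choose $0<\theta<\nu/2$ with $\theta\ln(2/\nu)<\delta/2$. Put $s=\lceil\theta n\rceil$ and $j=r-s$, so that $\nu n/2\le j<n/2$. By the maximality of $r$ and \eqref{eq:growth},
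\[
\frac1{2\rho}<v(r+1)\le(2/\nu)^{s+1}v(j)\le(2/\nu)^{s+1}(n+1)\binom nj .
\]
Hence $\binom nj^{-1}\le\rho e^{\delta n/2}$ for large $n$. The function $F(k)=K_j(k)/\binom nj$ therefore satisfies
\begin{equation}\label{eq:F}
|F(k)|\le1,\qquad F(k)^2\le\rho\,e^{\delta n/2}S_r(k).
\end{equation}
The functions $F(k)$ and $x_k$ are the transforms of the uniform distributions on the spheres of radii $j$ and $1$. So for every $i\ge0$, $F(k)x_k^i$ is the transform of a probability distribution supported in $B(0,j+i)$. In particular, for $P_0(k)=F(k)x_k^s$ every crowded codeword contributes $1$ to $\Phi(P_0)$, and the other contributions are nonnegative. Thus
\begin{equation}\label{eq:Phi}
|Z''|\le\Phi(P_0).
\end{equation}

{\bf Step 3.} {\em Interpolation on $E$.} Choose $\tau\in(0,1/2)$ with $2^{h(\tau)}\le e^{\delta/2}$, and let $T$ be the set of $k$ with $\min\{k,n-k\}\le\tau n$. Then $\sum_{k\in T}\binom nk\le2e^{\delta n/2}$. Choose $0<\eps_1<\theta$ with $\eps_1\ln(2/\tau)<\tau\theta$.

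Let $\xi_1,\dots,\xi_m$ be the numbers $x_k$, $k\in E\setminus T$. Then $m\le\eps_1n\le s$ and $|\xi_l|\le1-2\tau$. Let $R$ be the polynomial of degree less than $m$ that agrees with $x^s$ at these points ($R=0$ if $m=0$). In Newton's form,
\[
R(x)=\sum_{i=0}^{m-1}d_i\prod_{l=1}^i(x-\xi_l),\qquad|d_i|\le\binom si(1-2\tau)^{s-i},
\]
where the bound comes from the mean value theorem for divided differences. So the sum $R^*$ of the absolute values of the coefficients of $R$ in the monomial basis satisfies
\[
R^*\le\sum_{i<m}\binom si(1-2\tau)^{s-i}2^i\le(2/\tau)^m\sum_{i=0}^s\binom si(1-2\tau)^{s-i}\tau^i\le(2/\tau)^{\eps_1n}e^{-\tau\theta n}.
\]
The last expression tends to zero. In particular $|x^s-R(x)|\le2$ on $[-1,1]$ for large $n$.

{\bf Step 4.} {\em Conclusion.} Write $P_0=P_1+P_2+P_3$, where
\[
P_1(k)=F(k)R(x_k),\qquad P_2=(P_0-P_1)\one_T,\qquad P_3=(P_0-P_1)(1-\one_T).
\]
By Step 2, $\|\check P_1\|_1\le R^*$, so $|\Phi(P_1)|\le R^*N$. Next, $\max|\check P_2|\le2^{1-n}\sum_{k\in T}\binom nk$, and \eqref{eq:Y} gives
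\[
|\Phi(P_2)|\le|Y|\,N\max|\check P_2|\le4e^{-\delta n/2}N .
\]
Finally, $P_3$ vanishes on $E$ and $|P_3|\le2|F|$. By the Cauchy--Schwarz inequality, \eqref{eq:conv}, \eqref{eq:Y} and \eqref{eq:F},
\[
\Phi(P_3)^2\le|Y|\,N\rho\sum_{k\notin E}A_k^\bot P_3(k)^2\le e^{-\delta n}2^nN\cdot4\rho\,e^{\delta n/2}\,\Sigma(E)\le4ne^{-\delta n/2}N^2 .
\]
For large $n$ the three terms sum to at most $N/2$, and \eqref{eq:Phi} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\eps=\min\{\eps_1,\zeta/2\}$ and $c=\zeta/8<1$. We may assume that $\Sigma(E)\le n$, so $|Z'|\ge N/2$ by Lemma~\ref{lem:crowd}.

Take $P\in U$ with $\|P\|=1$ and put $\psi=\check P$, so that $(\psi*\psi)(0)=1$. Let $z\in Z'$. At most $e^{\delta n}\nu^{-2w}$ codewords lie at distance $w$ from $z$. By \eqref{eq:almost}, the negative values among $(\psi*\psi)(z+z')$, $z'\in Z$, thus sum to at least $-ne^{-\delta n}$. Expanding the square and dropping the nonnegative term $\|\psi*\one_{Z''}\|_2^2$, we obtain
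\[
\|\psi*\one_Z\|_2^2\ge\sum_{z\in Z'}\Big(\sum_{z'\in Z'}(\psi*\psi)(z+z')+2\sum_{z'\in Z''}(\psi*\psi)(z+z')\Big)\ge|Z'|\,(1-2ne^{-\delta n})\ge\frac N4 .
\]
By \eqref{eq:conv}, this means that
\begin{equation}\label{eq:quarter}
\rho\sum_kA_k^\bot P(k)^2\ge\frac14\qquad\text{for all }P\in U\text{ with }\|P\|=1 .
\end{equation}

The polynomials in $U$ that vanish on $E$ form a subspace of dimension $L\ge\zeta n-|E|\ge\zeta n/2$. Let $P_1,\dots,P_L$ be an orthonormal basis of it. This basis extends to an orthonormal basis of all polynomials of degree at most $r$. The sum of the squares of the elements of such a basis does not depend on the basis, and by \eqref{eq:orth} it equals $S_r$. Hence $\sum_iP_i(k)^2$ is at most $S_r(k)$ for all $k$, and it is zero on $E$. Summing \eqref{eq:quarter} over $P_1,\dots,P_L$ gives $\Sigma(E)\ge L/4\ge\zeta n/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
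By facts (i) and (ii) we may assume that $t<(n-1)/2$.

Suppose first that $t\le r$. The number of codewords in a random ball is a nonnegative integer with mean $\rho v(t)\le1/2$, and its second moment is at least its mean. Therefore
\[
\Delta_2(Z,t)^2\ge\rho v(t)\,(1-\rho v(t))\ge\rho v(t)/2\ge\sigma_t^2/2 .
\]

Now let $t>r$. Take $\eps$ and $c$ from Proposition~\ref{prop:dual}, and then $\eta$ and $E$ from Proposition~\ref{prop:K} for this $\eps$. Since $0\in E$ and $S_t\ge S_r$, formula \eqref{eq:parseval} gives
\[
\Delta_2(Z,t)^2\ge\rho^2\sum_{k\notin E}A_k^\bot\Lambda_t(k)^2\ge\frac\eta n\,\rho\binom{n-1}t\,\Sigma(E)\ge c\,\eta\,\sigma_t^2 .
\]
The constants $c$ and $\eta$, and the required lower bound on $n$, depend only on $\alpha_1$. \qed

\end{document}
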